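# Lossy Channel Games under Hierarchical Information: One ω-Exponential per Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which a team of $n$ controllers plays against an environment on unbounded lossy FIFO channels with a finite message alphabet. The information of the controllers is incomplete and hierarchical: each sees everything that the next one sees. For every fixed $n\ge1$ we determine the complexity of deciding the winner, both for safety and for reachability objectives. Write $\omega_0(\alpha)=\alpha$ and $\omega_{n+1}(\alpha)=\omega^{\omega_n(\alpha)}$. Both problems are complete for the fast-growing class $\mathbf F_{\omega_n(\omega^\omega)}$. With a single message, so that the channels are lossy counters, they are $\mathbf F_{\omega_n(\omega)}$-complete. For each fixed number $d\ge1$ of such counters they are $\mathbf F_{\omega_n(d)}$-complete. Thus every controller costs exactly one exponential in the ordinal index. The lower bounds hold even if, in every play, all writes precede all reads.

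## 1 Introduction

Protocols that communicate over unreliable links are commonly modeled as lossy channel systems. Reachability in these systems is decidable [2] and complete for the fast-growing class $\mathbf F_{\omega^\omega}$ [7, 19]. For lossy counters it is $\mathbf F_\omega$-complete [9, 20]. Synthesis leads to games, which Abdulla, Bouajjani and d'Orso [1] studied under perfect information. Dimitrova and Finkbeiner [8] proved that safety and reachability games are decidable for one controller with incomplete information. Their argument uses better-quasi orderings and gives no complexity bound. They set decentralized control aside as undecidable.

That undecidability comes from controllers with incomparable information. In finite-state systems, distributed synthesis is decidable when the information is hierarchical, at the price of one exponential per level [10, 15, 16]. We determine the corresponding price over lossy channels. The table gives the ordinal $\theta$ for which the problem is $\mathbf F_\theta$-complete, for either objective and fixed $n,d\ge1$.

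| Storage | One controller | Two controllers | $n$ controllers |
|---|---|---|---|
| $d$ lossy counters | $\omega^d$ | $\omega^{\omega^d}$ | $\omega_n(d)$ |
| lossy counters | $\omega^\omega$ | $\omega^{\omega^\omega}$ | $\omega_n(\omega)$ |
| lossy channels | $\omega^{\omega^\omega}$ | $\omega^{\omega^{\omega^\omega}}$ | $\omega_n(\omega^\omega)$ |

For example, controlling one counter with two controllers is as hard as verifying arbitrary lossy channel systems. This holds even if the counter only goes up and then down.

The closest earlier complexity results concern one counter and one player with incomplete information. Trace universality of one-counter nets [12] and partial-observation energy games with fixed initial credit [14] are $\mathbf F_\omega$-complete. Balasubramanian and Schmidt [5] gave the first natural complete problems for all classes indexed by towers of $\omega$, using machines whose storage is a tree. In our games the storage is flat, and the nesting comes entirely from what the controllers know about each other.

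For the upper bounds we compare knowledge structures by homomorphisms, as in [6]. We bound bad sequences over iterated powersets by the residual method of [19]; one powerset of $\mathbb N^d$ is treated in [3, 4]. For the lower bounds we show that $n$ controllers can enforce the behavior of a lossy memory for trees of height $n$, although only part of one branch is ever stored. This develops the hidden checks of Peterson and Reif [15]. We then compute fast-growing functions and their inverses in that memory, following the plan of [7, 20]. The main obstacle is that the memory may duplicate subtrees as well as lose them, so we need ordinal notations that tolerate both errors.

## 2 Lossy Channel Games under Hierarchical Information

**Definition 1.** An *LC-game structure with $n$ controllers* is a tuple $\mathcal G=(Q,q^0,C,M,\Sigma,\mathit{lev},A,\Delta)$. The finite nonempty sets $Q,C,M,\Sigma,A$ contain the locations, channels, messages, events and answers. The location $q^0$ is initial, and $\mathit{lev}:\Sigma\to\{0,\dots,n\}$ gives each event a *level*. The finite set $\Delta$ consists of transitions $(q,e,\mathit{Gr},\mathit{Op},\mathit{next})$ with $q\in Q$ and $e\in\Sigma$, where:

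- $\mathit{Gr}$ gives each channel a guard: true, a test for emptiness, or a test of the first message;
- $\mathit{Op}$ gives each channel an operation: write a given message, read a given message, or do nothing;
- $\mathit{next}:A\to Q$ selects the next location, and is constant if $\mathit{lev}(e)=0$.

A *state* is a pair $s=(q,w)$ with $w:C\to M^*$. We write $|s|$ for the length of its longest channel. The symbol $\preceq$ denotes the subword ordering, extended componentwise to tuples and to states with equal locations.

A transition yields a step $(q,w)\xRightarrow{e,a}(\mathit{next}(a),w')$ if some $w_1\preceq w$ satisfies the guards and is turned by the operations into some $w_2\succeq w'$. Each state has finitely many successors. Inspecting the operations gives two properties of any step $s\xRightarrow{e,a}t$.

- **(M)** If $s\preceq s'$ and $t'\preceq t$, then $s'\xRightarrow{e,a}t'$.
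- **(L)** We have $|t|\le|s|+1$, and $s_0\xRightarrow{e,a}t$ for some $s_0\preceq s$ with $|s_0|\le|t|+1$.

Controller $i$ sees the events of level at least $i$ and answers those of level exactly $i$. Its *view* of a sequence of events is obtained by erasing the events of level below $i$. A *profile* gives each controller a function from views to answers. A *play* of the profile is a sequence of steps from $(q^0,\epsilon)$ in which every event of positive level receives the answer prescribed for the view up to and including that event. All other choices belong to the environment.

**Definition 2.** Let $\mathit{Err},\mathit{Goal}\subseteq Q$. The team wins $\mathsf{Safety}(\mathcal G,\mathit{Err})$ if it has a profile none of whose plays visits $\mathit{Err}$. It wins $\mathsf{Reach}(\mathcal G,\mathit{Goal})$ if it has a profile all of whose maximal plays visit $\mathit{Goal}$.

**Example.** Consider the receiving side of a protocol stack. Layer 1 sees all incoming frames, and layer $i+1$ sees only what layer $i$ passes up. Each layer has decisions to make, such as which acknowledgement to send. Synthesizing $n$ layers together is a game with $n$ controllers, in which the steps of the remote sender have level 0.

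*Remark.* The case $n=1$ captures the games of [8]: an observation of channel heads becomes a guarded event of level 1. Synchronous hierarchical observation is also covered. In each round the structure emits the observation of controller $i$ as an event of level $i$, for $i=n,\dots,1$.

We treat three classes of structures, each with a base index $\kappa$:

- $\mathsf{Ch}$ contains all structures, and $\kappa=\omega^\omega$.
- $\mathsf{Cnt}$ contains those with $|M|=1$, and $\kappa=\omega$.
- $\mathsf{Cnt}_d$ contains those with $|M|=1$ and $|C|=d$, and $\kappa=d$.

From now on $n\ge1$ and the class are fixed, and $\theta=\omega_n(\kappa)$.

**Fast-growing complexity.** We follow [17, 18]. All ordinals are below $\varepsilon_0$. The symbol $\oplus$ denotes natural sum, and $N\alpha$ is the largest coefficient in the hereditary Cantor normal form of $\alpha$. Fundamental sequences are given by $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$ for limits $\lambda$. The strictly increasing functions $F_\alpha$ are defined by
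$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x).$$

The class $\mathscr F_{<\theta}$ contains the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\theta$. The class $\mathbf F_\theta$ contains the problems decidable in time $F_\theta(p(m))$ on inputs of size $m$, for some $p\in\mathscr F_{<\theta}$. Hardness refers to many-one reductions in $\mathscr F_{<\theta}$. We use three known facts.

- **(A)** Let $g$ be primitive recursive and strictly increasing, with $g(x)>x$. There is $p\in\mathscr F_{<\theta}$ such that every sequence $\omega^\theta>\alpha_0>\alpha_1>\cdots$ with $N\alpha_t\le g^t(x)$ has at most $F_\theta(p(x))$ terms ([17, Theorem 3.3] and [18, proof of Theorem 4.2]).
- **(B)** If $x\ge N(\omega^\beta)$, there is a sequence $\omega^\beta>\gamma_0>\gamma_1>\cdots$ with $N\gamma_t\le x+t$ that has $F_\beta(x)-x$ terms [17, Theorem 3.3].
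- **(C)** For elementary $f$ and $p\in\mathscr F_{<\theta}$, there is $p'\in\mathscr F_{<\theta}$ such that $F_\theta(p'(x))$ bounds both $f(F_\theta(p(x)))$ and the time needed to compute $F_\theta(p(x))$ [18, Lemma 4.6 and Theorem 5.1].

## 3 Upper Bounds for Safety and Reachability Games

**Positions and bad sequences.** A *position* $P$ is a finite set of *worlds*, each labeled by a state $\mathit{st}(x)$, together with equivalences ${\sim_1}\subseteq\dots\subseteq{\sim_n}=P\times P$. In the game from $P$, the environment picks a world $x$, controller $i$ is told its $\sim_i$-class, and the play starts at $\mathit{st}(x)$. The *initial position* has one world, labeled $(q^0,\epsilon)$. Let $|P|$ be the maximum of the numbers $|\mathit{st}(x)|$.

We write $P\sqsubseteq P'$ if some map $h:P\to P'$ preserves each $\sim_i$ and satisfies $\mathit{st}(x)\preceq\mathit{st}(h(x))$. A profile for $P'$ can then be *pulled back* to $P$: in world $x$, the controllers act as in $h(x)$. By (M), every resulting play from $x$ is matched by a play from $h(x)$ with the same events and locations.

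A sequence $P_0,P_1,\dots$ is *bad* if $P_s\not\sqsubseteq P_t$ whenever $s<t$.

**Proposition 1.** *There is $p\in\mathscr F_{<\theta}$ such that, for every structure of size $m$ in the fixed class, each bad sequence of positions with $|P_t|\le t$ has at most $F_\theta(p(m))$ terms.*

*Proof.* Let $X_0$ be the set of states, ordered by $\preceq$. Let $X_i$ consist of the finite subsets of $X_{i-1}$, with $x\sqsubseteq x'$ if every member of $x$ is below a member of $x'$. Let $|x|$ be the largest channel length occurring in $x$.

A position determines an element $[P]$ of $X_n$. Replace each $\sim_1$-class by its set of states, and each $\sim_i$-class by the set of the images of its $\sim_{i-1}$-classes. If $[P]\sqsubseteq[P']$, choosing matching classes from the top down gives $P\sqsubseteq P'$. So it suffices to bound bad sequences in $X_n$.

We shall describe certain subsets of $X_i$, called *cells*, and give each description an ordinal *weight*. For a cell $D$ and $x\in D$, we shall give a finite list $D/x$ of cells of smaller weight that covers all elements of $D$ not above $x$. The *rank* of a list $\mathcal D$ of cells is
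$$\mathit{rk}(\mathcal D)=\bigoplus_{D\in\mathcal D}\omega^{\mathit{wt}(D)}.$$
For $x\in\bigcup\mathcal D$, obtain $\mathcal D/x$ by replacing one cell $D\ni x$ with $D/x$. This list has smaller rank and covers all elements of $\bigcup\mathcal D$ not above $x$.

*Channels, level 0.* A cell is a set $D$ of states with a map $\varphi:D\to M_1^*\times\dots\times M_r^*$, where $M_l\subseteq M$. We require that $\varphi(s)\preceq\varphi(s')$ implies $s\preceq s'$, and that no component of $\varphi(s)$ is longer than $|s|$. The weight is $\bigoplus_l\omega^{|M_l|}$.

If $s\not\preceq s'$, then for some $l$ the component $b_1\cdots b_k$ of $\varphi(s)$ is not a subword of the corresponding component of $\varphi(s')$. Greedy matching factors the latter as $v_1b_1v_2\cdots b_{h-1}v_h$, with $h\le k$ and $v_j\in(M_l\setminus\{b_j\})^*$. For each pair $(l,h)$, these states $s'$ form a cell, whose map has $v_1,\dots,v_h$ in place of component $l$. Its weight is smaller. These cells make up $D/s$.

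Initially, $|Q|$ cells of weight $\omega^{|M|}\cdot|C|$ cover $X_0$.

*Counters, levels 0 and 1.* A cell of level 0 fixes the location and the values of some counters. Its weight is the number of free counters. The cells of $D/s$ fix one more counter, at a value smaller than in $s$.

A cell of level 1 is described by a finite set $E$ of states and a list $\mathcal E$ of level-0 cells of positive weight. It consists of the sets $E\cup y$ with $y\subseteq\bigcup\mathcal E$ finite. Its weight is $\bigoplus_{D'\in\mathcal E}\omega^{\mathit{wt}(D')-1}$.

If $E\cup y\not\sqsubseteq E\cup y'$, then some $s\in y$ is below no member of $y'$, so $y'\subseteq\bigcup(\mathcal E/s)$. The cells of weight 0 in $\mathcal E/s$ are singletons. Remove them from the list, and add any subset of their states to $E$. Doing this for all $s\in y$ and all subsets gives the required cells of smaller weight.

Initially, $X_1$ is one cell of weight $\omega^{|C|-1}\cdot|Q|$.

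*Remaining levels.* A cell of level $i$ is described by a list $\mathcal E$ of cells of level $i-1$. It consists of the finite subsets of $\bigcup\mathcal E$ and has weight $\mathit{rk}(\mathcal E)$. If $x\not\sqsubseteq x'$, then $x'\subseteq\bigcup(\mathcal E/y)$ for some $y\in x$. So the cells described by the lists $\mathcal E/y$, for $y\in x$, can be taken as $D/x$.

Altogether, $X_n$ is covered by a list $\mathcal D_0$ of rank
$$\omega_n\big(\omega^{\omega^{|M|}\cdot|C|}\cdot|Q|\big)\quad\text{for channels},\qquad \omega_n\big(\omega^{|C|-1}\cdot|Q|\big)\quad\text{for counters}.$$
In each class this rank is below $\omega_n(\omega^\kappa)=\omega^\theta$. Given a bad sequence $(x_t)$, put $\mathcal D_{t+1}=\mathcal D_t/x_t$. Badness ensures $x_t\in\bigcup\mathcal D_t$, and the ranks $\alpha_t=\mathit{rk}(\mathcal D_t)$ strictly decrease.

It remains to bound their norms. Define a size by $\|0\|=0$, $\|\omega^\alpha\|=1+\|\alpha\|$ and $\|\alpha\oplus\beta\|=\|\alpha\|+\|\beta\|$. Then $N\alpha\le\|\alpha\|$. Since $n$ is fixed, the number of members of any $x\in X_i$ is elementary in $m+|x|$. Induction on $i$ through the constructions above therefore bounds $\|\mathit{rk}(D/x)\|$ by an elementary function of $m+|x|+\|\mathit{wt}(D)\|$. Hence $\|\alpha_{t+1}\|$ is elementary in $m+t+\|\alpha_t\|$, and $N\alpha_t\le g^t(g(m))$ for a fixed elementary $g$. Fact (A) applies. ∎

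**LC-games with safety objectives.** We first extend the idle-step device of [8] to several controllers. The *clocked game* has an extra self-loop of level 0 at every location, called a pause. In this game, controller $i$ sees a blank in place of each event of level below $i$, so it can count steps.

**Lemma 1.** *The team wins a safety game if and only if it wins the clocked game.*

*Proof.* A winning profile still wins the clocked game if the controllers ignore blanks.

Conversely, take a winning clocked profile, fix $r\ge1$, and put $b=r+1$. For a sequence $e_1e_2\cdots$ of at most $r$ events, let $t_0=0$, and let $t_k$ be the least multiple of $b^{\mathit{lev}(e_k)}$ greater than $t_{k-1}$. In base $b$, this update adds one to digit $\mathit{lev}(e_k)$ and clears the lower digits. No carry occurs, because no digit exceeds $r$. Thus the times of the events seen by controller $i$ are determined by its view.

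Let each controller insert blanks according to these times and answer as in the clocked profile. Any play of at most $r$ steps becomes a play of the clocked profile when $e_k$ is placed at time $t_k$ and the gaps are filled with pauses. So for each $r$ some profile is safe for $r$ steps. König's lemma gives a profile that is safe forever. ∎

**Proposition 2.** *Solving safety games is in $\mathbf F_\theta$.*

*Proof.* We work in the clocked game. Let $L_t$ be the set of positions from which the team cannot avoid $\mathit{Err}$ for $t$ steps. These sets increase with $t$. Pulling back profiles shows that they are upward-closed.

A *rule* $\rho$ for $P$ specifies the first answers: one for each $i\ge1$, each $\sim_i$-class and each event of level $i$. Let $o$ be a blank or an event of level $n$. The position $P^{\rho,o}$ has a world $(x,e,s)$, labeled $s$, whenever controller $n$ sees $e$ as $o$ and $\mathit{st}(x)$ has an $e$-step to $s$ that obeys $\rho$. Two such worlds are $\sim_i$-equivalent if their first components are and their events look the same to controller $i$.

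Every controller learns $o$. So a profile for $P$ amounts to a rule together with a profile for each $P^{\rho,o}$, and
$$L_{t+1}=L_0\cup\{P\mid\forall\rho\ \exists o.\ P^{\rho,o}\in L_t\}.$$
In particular, once $L_t=L_{t+1}$, the sequence is constant.

Let $P|_t$ have the worlds $(x,s)$, labeled $s$, with $s\preceq\mathit{st}(x)$ and $|s|\le t$. Its equivalences are inherited from $P$. Then $P|_t\sqsubseteq P$, and the two positions have the same profiles. Take a play from $P$ that reaches $\mathit{Err}$ within $t$ steps. Empty the channels in its last state and apply (M) and (L) backwards. This gives a play from $P|_t$ of the same profile that reaches $\mathit{Err}$. Hence $P\in L_t$ implies $P|_t\in L_t$.

Until the sequence stabilizes we can therefore choose $P_t\in L_t\setminus L_{t-1}$ with $|P_t|\le t$, where $L_{-1}=\emptyset$. These positions form a bad sequence. So the sets stabilize by the bound $K$ of Proposition 1. By König's lemma, the team wins if and only if the initial position is outside $L_K$. We compute $K$ and enumerate all profiles for $K$ steps. By (C), this is in $\mathbf F_\theta$. ∎

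**LC-games with reachability objectives.** Pauses would let the environment stall here. Instead, we always advance the worlds whose next event is least visible.

**Proposition 3.** *Solving reachability games is in $\mathbf F_\theta$.*

*Proof.* Assume $q^0\notin\mathit{Goal}$. We make three changes that preserve the winner.

1. Delete the transitions leaving $\mathit{Goal}$.
2. Add a self-loop of level 0 at each $q\notin\mathit{Goal}$ for which $(q,\epsilon)$ has no successor. Entering such a location was already losing, since the environment can lose all messages.
3. Split every transition into a step of level 0, which performs the guards and operations, and a step from a fresh location, which emits the event.

Now a profile wins exactly when all its plays are finite. All transitions leaving a given non-goal location have the same level. We call this the level of the worlds at that location, and consider only positions without goal worlds.

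For a profile winning from $P$, let $\Lambda$ be the set of sequences of levels of its plays, maximal or not. This set is finite by König's lemma. Let $\mathit{cost}(P)$ be the minimum of $\sum_{\lambda\in\Lambda}|\lambda|$ over all winning profiles. Pulling back shows that cost is monotone for $\sqsubseteq$.

Take a nonempty winning position $P$ and a profile of minimum cost. Let $j$ be the least level of a world. Replace each world of level $j$ by its non-goal successors under the profile, each tagged with the event used. Keep the other worlds, with an empty tag. Two new worlds are $\sim_i$-equivalent if their origins are and their tags give controller $i$ the same view. Call the resulting $\sim_n$-classes the *children* of $P$.

Every child has smaller cost than $P$. Indeed, continue with the same profile. Each level sequence from the child is either a member of $\Lambda$ not starting with $j$, or a member of $\Lambda$ with an initial $j$ removed. At least one member of $\Lambda$ starts with $j$.

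Next, suppose that every child has a profile whose plays have at most $k$ steps. We claim that $P$ has one whose plays have at most $k+1$ steps. Keep the answers to first events of level $j$. A controller $i\le j$ sees the first event of the play, and its level tells whether the world was replaced or kept. The controller thus knows the child and its own class there, and follows that child's profile. If there is a controller $i>j$, then there is at most one child, and that controller follows its profile from the start. This proves the claim.

If the team wins, unfold children from the initial position. Costs strictly decrease along each branch, so each branch is bad. By (L), its $t$-th position satisfies $|P_t|\le t$. By Proposition 1 and the claim, some profile ends every play within the bound $K$ of that proposition. We can again enumerate profiles for this horizon. ∎

## 4 Lower Bounds for Safety and Reachability Games

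We define words that denote ordinals, and machines that store such words unreliably. We then show that controllers can enforce the semantics of these machines, and that their acceptance problem is $\mathbf F_\theta$-hard.

**Codes.** A code of level 0 is a *leaf*. There are two kinds, each with an ordering $\trianglelefteq$ and a value.

- For counters, a leaf is a word over letters $a_0,a_1,\dots$. We put $y\trianglelefteq z$ if no letter occurs more often in $y$ than in $z$. The value of $a_{i_1}\cdots a_{i_r}$ is $\omega^{i_1}\oplus\dots\oplus\omega^{i_r}$.
- For channels, we use the notation of [7]. A leaf is a word over $\#_0,a_0,a_1,\dots$, and $\trianglelefteq$ is the subword ordering. If erasing $\#_0$ from $u$ leaves $a_{i_1}\cdots a_{i_r}$, let $\beta(u)$ be the ordinary sum $\omega^{i_1}+\dots+\omega^{i_r}$. The value of a leaf is the natural sum of $\omega^{\beta(u)}$ over its prefixes $u\#_0$.

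For $1\le i\le n$, a *code of level $i$* is any word over the leaf letters and the separators $\diamond_1,\#_1,\dots,\diamond_i,\#_i$. Cutting it at all occurrences of $\diamond_i$ and $\#_i$ gives its *children*, which are possibly empty codes of level $i-1$. Cutting repeatedly gives its *nodes* of each level. The *index* of a child is the number of occurrences of $\#_i$ before it in its parent.

A child $y$ *fits* a child $z$ if $y\trianglelefteq z$ and the index of $y$ is at most that of $z$. We put $c\trianglelefteq c'$ if every child of $c$ fits some child of $c'$. Several children may fit the same one. If $c$ has $h$ occurrences of $\#_i$, its value at level $i$ is
$$\mathit{val}(c)=\omega^{\delta_1}+\dots+\omega^{\delta_h},\qquad \delta_j=\max\{\mathit{val}(y)\mid y\text{ is a child of }c\text{ of index at least }j\}.$$
Graded separators also occur in [11], and exponents are paired with indices in [3, 4].

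Induction on the level shows that $\trianglelefteq$ is a quasi-ordering, that every prefix of $c$ is $\trianglelefteq c$, and that $c\trianglelefteq c'$ implies $\mathit{val}(c)\le\mathit{val}(c')$. For the last statement, note that $c'$ has at least as many terms as $c$ and that each exponent can only grow. Regarding two codes as codes of a higher level does not change the ordering between them.

**Definition 3.** A *buffer machine* is a nondeterministic finite automaton with finitely many buffers. A transition may reset a buffer, write a symbol to it, or read a symbol from it. A buffer is reset before its first use, and between resets all its writes precede all its reads.

A run is *legal* if, at every moment and for every buffer, the words $y$ read and $z$ written since the last reset satisfy $y\trianglelefteq z$ as codes of level $n$. The machine *accepts* if a legal run reaches its accepting location. It is *terminating* if it has no infinite legal run.

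For the class $\mathsf{Cnt}_d$, we require that the machine uses only the leaf letters $a_0,\dots,a_{d-1}$, and that its finite control enforces a given bound on the number of letters $a_{d-1}$ in a leaf.

**From buffer machines to LC-games.** The environment will announce a run, and the team may dispute its legality.

**Proposition 4.** *From a terminating buffer machine $\mathcal B$ one can construct in elementary time a structure $\mathcal G$ of the fixed class, with $n$ controllers, such that the following are equivalent:*

- *$\mathcal B$ does not accept;*
- *the team wins $\mathsf{Safety}(\mathcal G,\mathit{Err})$;*
- *the team wins $\mathsf{Reach}(\mathcal G,\mathit{Goal})$.*

*All guards are trivial, and in every play all writes precede all reads. For $\mathsf{Ch}$, one channel suffices.*

*Proof.* Both $\mathit{Err}$ and $\mathit{Goal}$ are single locations without successors. From every other location the environment can give up by moving to $\mathit{Goal}$. The game proceeds in rounds of boundedly many steps. Each round starts with an event of level $n$ that announces the next transition of $\mathcal B$. Completing a round in the accepting location leads to $\mathit{Err}$.

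*Marks.* At most once in a play, the environment selects a word $z_n$ that is being written to a buffer. It marks a child $z_{n-1}$ of $z_n$, then possibly a child $z_{n-2}$ of $z_{n-1}$, and so on. It marks $z_i$ by an event of level $i$ at the moment this node begins. Thus controller $i$ knows the marks of levels at least $i$ and nothing about the others. In particular, controller $n$ does not know which word was selected.

The reading of the selected buffer before its next reset is the *tracked* reading. During any reading, $y_n$ denotes the word read so far, and $y_i$ denotes its last node of level $i$.

*Storage.* The environment initially chooses a mode $\mu\in\{0,\dots,n-1\}$. The *record* of a node $y$ of level $\mu$ and index $j$ is $\#_{\mu+1}^j$ if $\mu\ge1$, and $\#_1^jy$ if $\mu=0$. It consists of particular symbol occurrences in the announced word.

The environment may copy written symbols to the storage as they are announced. Later it may remove read symbols from the storage as they are announced. It cannot copy after the first removal. The storage *certifies* the current $y_\mu$ in the tracked reading if the copied occurrences are exactly the record of $z_\mu$ and the removed occurrences are exactly the record of $y_\mu$. This is a regular condition, which the finite control checks. The choice of mode and all storage operations have level 0.

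For $\mathsf{Ch}$ the storage is one channel. For $\mathsf{Cnt}$ it has a counter for each leaf letter and one shared by the symbols $\#_i$. For $\mathsf{Cnt}_d$ the bounded count of $a_{d-1}$ is kept in the finite control, which leaves $d$ counters.

In all cases, certification in mode 0 is achievable exactly when $y_0$ fits $z_0$. In mode $\mu\ge1$ it is achievable exactly when the index of $y_\mu$ is at most that of $z_\mu$.

*Claims.* After every read transition of $\mathcal B$, tracked or not, controllers $1,\dots,n$ are queried in this order. Controller $i$ may pass or make one of two claims:

- **Index**, allowed for $i<n$: the index of $y_i$ exceeds that of $z_i$.
- **Child**: $y_{i-1}$ fits no child of $z_i$.

For controller $n$, the claim refers to the word written to the buffer now being read. Claims of the other controllers are ignored outside the tracked reading. In the tracked reading, a claim is *refuted*, and the play moves to $\mathit{Err}$, in the following cases.

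1. Controller $i$ claims Index, the mode is $i$, and the storage certifies $y_i$.
2. Controller 1 claims Child, the mode is 0, and the storage certifies $y_0$.
3. Controller $i\ge2$ claims Child, $z_{i-1}$ is marked, and controller $i-1$ has made no claim since the current $y_{i-1}$ began.

An unrefuted claim of controller $n$ leads to $\mathit{Goal}$. After other unrefuted claims the play continues. This completes the construction.

*Suppose that $\mathcal B$ does not accept.* Let each controller make a true claim whenever one exists, and pass otherwise. A controller $i<n$ passes unless $z_i$ is marked and the reading is tracked. Each controller's view contains the information needed to play this way.

Cases 1 and 2 cannot refute a true claim. In case 3, the silence of controller $i-1$ means that the index of $y_{i-1}$ is at most that of $z_{i-1}$. It also means that every child of $y_{i-1}$ fits a child of $z_{i-1}$. Indeed, each child was the current $y_{i-2}$ at some query, except possibly an empty child at the very start of the reading, which fits trivially. So $y_{i-1}$ fits $z_{i-1}$, and controller $i$ would not claim Child. Thus no claim is refuted.

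Controller $n$ ends the play in the first round in which the announced run becomes illegal. Legal runs are finite and do not accept. So every maximal play ends in $\mathit{Goal}$, and the team wins both games.

*Suppose that $\mathcal B$ accepts.* Fix a legal accepting run and any profile. We construct a play that reaches $\mathit{Err}$. The answers of controller $n$ along this run do not depend on the marks or the storage. If it never makes a claim, the environment announces the whole run without marks.

Otherwise, consider its first claim. Select the word $z_n$ to which the claim refers. By legality, the current $y_{n-1}$ fits a child $z_{n-1}$ of $z_n$, which we mark.

Inductively, suppose that the marks of levels at least $i$ are fixed, and that in some round controller $i+1$ claims Child although $y_i$ fits $z_i$. If $i=0$, the environment uses mode 0 to refute the claim. If $i\ge1$, the answers of controller $i$ are now determined. If it has made no claim since $y_i$ began, case 3 applies.

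Otherwise, go back to the round of such a claim. There $y_i$ is a prefix of the same node, so it still fits $z_i$. A claim Index is refuted using mode $i$. For a claim Child, the current $y_{i-1}$ fits some child $z_{i-1}$ of $z_i$. We mark that child and continue the induction. The new mark changes no view of controllers $i,\dots,n$.

This process ends with a refutation no later than the first claim of controller $n$. So the team loses both games. ∎

**Steps on codes.** For $x\in\mathbb N$ we define a relation $\to_x$ on the codes of each level. Below, $p$ and $p'$ stand for arbitrary *repetition counts* greater than $x$. A code of value 0 steps to itself. Codes of positive value step as follows.

- For counter leaves, $ua_jv\to_x ua_{j-1}^pv$, where $j$ is the least subscript in the leaf. If $j=0$, the letter is deleted instead.
- For channel leaves, with $u$ free of $\#_0$ and $j\ge1$,
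$$\#_0v\to_x v,\qquad ua_0\#_0v\to_x u\#_0^pa_0v,\qquad ua_j\#_0v\to_x ua_{j-1}^{p'}\#_0^pa_jv.$$
- At level $i\ge1$, write $\#$ and $\diamond$ for $\#_i$ and $\diamond_i$. Let $y=y_1\diamond\cdots\diamond y_r$ list the children after the last $\#$. If they all have value 0, then $v\#y\to_x v$. Otherwise
$$v\diamond u\,\#\,y\ \to_x\ v\diamond u\,\#^p\,y_1'\diamond\cdots\diamond y_r',\tag{$*$}$$
provided that $u$ is free of $\#$, that $y\trianglelefteq u$, and that $y_j\to_x y_j'$ for all $j$.

The spare copy $u$ in $(*)$ ensures that only the last term of the value changes. It saves us from having to sort the children by value.

Write $\alpha\lesssim_x\alpha'$ if every $\gamma<\alpha$ with $N\gamma\le x$ satisfies $\gamma\le\alpha'$. This relation persists when $x$ decreases or $\alpha'$ increases.

**Lemma 2.** *Let $c$ be a code of level $i$.*

1. *If $c\to_x c'$ and $\mathit{val}(c)>0$, then $\mathit{val}(c')<\mathit{val}(c)$ and $\mathit{val}(c)\lesssim_x\mathit{val}(c')$.*
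2. *For every $x$ there are $\hat c$ and $c'$ with $c\trianglelefteq\hat c\trianglelefteq c$ and $\hat c\to_x c'$, where all repetition counts equal $x+1$. Moreover, $|\hat c|\le(i+1)|c|$ and $|c'|\le(2x+3)|\hat c|$.*

*Proof.* Clearly $\eta+1\lesssim_x\eta$. If $\omega^\delta$ is the last term of a normal form $\eta+\omega^\delta$, and $p>x$, then
$$\delta'<\delta\ \text{ and }\ \delta\lesssim_x\delta'\quad\Longrightarrow\quad\eta+\omega^\delta\ \lesssim_x\ \eta+\omega^{\delta'}\cdot p\ <\ \eta+\omega^\delta.\tag{$\dagger$}$$
To see this, let $\gamma=\eta+\xi$ with $0<\xi<\omega^\delta$ and $N\gamma\le x$. The leading exponent of $\xi$ is at most $\delta'$, and its coefficient is at most $x$. So $\xi<\omega^{\delta'}\cdot p$.

We prove part 1 by induction on $i$. The rules that only delete symbols subtract 1 from the value. The other rule for counter leaves is an instance of $(\dagger)$.

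In a channel leaf, the first $\#_0$ contributes the last term. The other terms are unchanged by a step, because $\omega^{j-1}\cdot p'+\omega^j=\omega^j$. For $j=0$ the last exponent drops by 1, so $(\dagger)$ applies. For $j\ge1$, write $\beta(ua_j)=\eta+\omega^j$ in normal form. Then $\eta\le\beta(u)$, and
$$\beta(ua_j)\lesssim_x\eta+\omega^{j-1}\cdot p'\le\beta(ua_{j-1}^{p'})<\beta(ua_j).$$
So $(\dagger)$ applies again.

In $(*)$, the children of $u$ follow every $\#$ of $v$, and their largest value is at least that of every $y_j$ and $y_j'$. Hence the terms belonging to the $\#$ of $v$ are unchanged. The last term $\omega^\delta$, with $\delta=\max_j\mathit{val}(y_j)$, becomes $\omega^{\delta'}\cdot p$, with $\delta'=\max_j\mathit{val}(y_j')$. The induction hypothesis gives the premises of $(\dagger)$.

For part 2 we can take $\hat c=c$, unless $i\ge1$ and $c=v\#y$ has a child of positive value after its last $\#$. In that case take
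$$\hat c=v\diamond y\,\#\,\hat y_1\diamond\cdots\diamond\hat y_r.$$
The added children fit the original ones, so $\hat c$ is equivalent to $c$, and $(*)$ applies with $u=y$. By induction, $|\hat c|\le|c|+i(|y|+1)\le(i+1)|c|$. The step adds at most $2x+2$ symbols for each symbol of $\hat c$. ∎

For $m\in\mathbb N$ let $c_0=\#_n\cdots\#_1w$. The leaf $w$ is $a_{d-1}^{m+1}$ for $\mathsf{Cnt}_d$, is $a_{m+1}$ for $\mathsf{Cnt}$, and is $a_{m+1}\#_0$ for $\mathsf{Ch}$. In each case $\mathit{val}(w)=(\omega^\kappa)(m)$, so $\mathit{val}(c_0)=\omega^{\theta(m)}$. Put $x_0=\max(m,N\mathit{val}(c_0))$.

**Lemma 3.** *Suppose that $\mathit{val}(c_0)\le\alpha_0$, that $\alpha_t\lesssim_{x_0+t}\alpha_{t+1}$ for $t<\ell$, and that $\alpha_\ell=0$. Then $x_0+\ell\ge F_\theta(m)$.*

*Proof.* Take the sequence $(\gamma_t)$ from (B) for $\omega^{\theta(m)}$ and $x_0$. We have $\gamma_0<\alpha_0$, and $\gamma_t<\alpha_t$ implies $\gamma_{t+1}<\gamma_t\le\alpha_{t+1}$. Since $\alpha_\ell=0$, the sequence has at most $\ell$ terms. Hence $x_0+\ell\ge F_{\theta(m)}(x_0)\ge F_\theta(m)$. ∎

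Starting at $c_0$, use Lemma 2 to choose steps $\hat c_t\to_{x_0+t}c_{t+1}$ until $\mathit{val}(c_\ell)=0$. We call this the *canonical sequence* for $m$, and put $B_m=x_0+\ell$. By Lemma 3, $B_m\ge F_\theta(m)$.

Let $f=\max(|c_0|,(n+1)(2x_0+4))$. Since $(n+1)(2(x_0+t)+4)\le f^{2^t}$, induction gives
$$|\hat c_t|+|c_{t+1}|\le f^{2^{t+1}}.\tag{$\ddagger$}$$
For $\mathsf{Cnt}_d$, no leaf in this sequence has more than $m+1$ letters $a_{d-1}$.

**Programming buffer machines.** A counter with value $j$ is a buffer to which $\#_n^j$ has been written. To update it, the machine resets a second buffer, copies symbols from the first to the second until it chooses to stop, and swaps their roles. An increment has one extra write, and a decrement has one extra read. In a legal run, every update terminates with at most the correct value, and the correct value is attainable.

A loop over a counter decrements it once per iteration, exits at will, and then resets it. Such loops transfer, copy and square counters. They too terminate with at most the correct result, and can attain it.

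The procedure **Step** guesses a rule and spells two codes $c$ and $c'$ from left to right, producing their common factors simultaneously. For $(*)$ at level $i$, it resets an auxiliary buffer $U_i$ and writes $u$ to it. It then calls itself on the children, and reads each symbol of $y$ from $U_i$ as that symbol is spelled. Legality enforces $y\trianglelefteq u$. All other side conditions are regular, and the recursion has depth $n$, so a finite control suffices.

At the top level we require $\mathit{val}(c)>0$. Each call of Step starts by copying a counter $Y$ to a fuel counter, and each symbol spelled consumes one unit of fuel. Thus Step terminates. Every completed legal execution spells a pair $c\to_0c'$, and any such pair with $\mathit{val}(c)>0$ can be spelled if $Y\ge|c|+|c'|$.

The next two procedures keep their current code in two alternating buffers. They use no subscript larger than the one in $w$. For $\mathsf{Cnt}_d$ they allow at most $m+1$ letters $a_{d-1}$ per leaf.

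**Forward$(m)$** writes $c_0$, sets its output counter to $x_0$, and sets $Y$ to $f$. It then performs any number of rounds. A round increments the output, squares $Y$, and calls Step, reading $c$ from the current buffer and writing $c'$ to the other.

**Backward$(m)$** has an input counter $X$. It writes any word without $\#_n$, using at most $Y$ symbols. It then performs any number of rounds. A round decrements $X$ and calls Step, reading $c'$ from the current buffer and writing $c$ to the other. Finally the procedure reads $c_0$ from the current buffer and decrements $X$ another $x_0$ times.

In Backward, each repetition in Step is tied to $X$. The repeated symbol is spelled once, and then once per unit while $X$ is transferred to an empty auxiliary counter. That counter is then transferred back. Afterwards $X$ is smaller than the repetition count. Without losses, $X$ is unchanged and the count is $X+1$.

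**Lemma 4.** *Neither procedure has an infinite legal run. Moreover, there is $p\in\mathscr F_{<\theta}$ such that for all $m$:*

1. *Forward$(m)$ outputs at most $F_\theta(p(m))$.*
2. *If Backward$(m)$ completes, then initially $X\ge F_\theta(m)$.*
3. *Forward$(m)$ can output $B_m$ and leave a value in $Y$ with which Backward$(m)$ can complete from $X=B_m$.*

*Proof.* Each round terminates. In Backward, $X$ decreases in every round. In Forward, the values of the written codes strictly decrease, by legality and Lemma 2. This proves termination.

The $t$-th code written by Forward, counting from 0, has length at most $f^{2^t}$, and its subscripts are at most $f$. So its value has norm at most $f^{2^t}$. Since $f$ is linear in $m$, facts (A) and (C) give part 1.

For part 2, number the $\ell$ rounds backwards, starting with 0 for the last. Let $\alpha_t$ be the value written in round $t$, and let $\alpha_\ell=0$ be the value written initially. At the end of round $t$ we have $X\ge x_0+t$, so all repetition counts in that round exceed $x_0+t$. Lemma 2 and legality give $\alpha_t\lesssim_{x_0+t}\alpha_{t+1}$. The final reading gives $\mathit{val}(c_0)\le\alpha_0$. By Lemma 3, initially $X\ge x_0+\ell\ge F_\theta(m)$.

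For part 3, use exact counter operations and follow the canonical sequence, first forwards and then backwards. All readings are legal because $c_t$ and $\hat c_t$ are equivalent. By $(\ddagger)$, the fuel suffices. ∎

**Proposition 5.** *Every problem in $\mathbf F_\theta$ reduces, by a function in $\mathscr F_{<\theta}$, to acceptance of terminating buffer machines for the fixed class.*

*Proof.* Minsky machines simulate Turing machines with elementary overhead. By (C), we can therefore map an instance to a number $m$ and a deterministic Minsky machine $\mathcal N$, started with zero counters, as follows. On positive instances $\mathcal N$ halts within $F_\theta(m)/2$ steps. On negative instances it does not halt.

The procedure **Sim** runs $\mathcal N$ with a budget counter $Z$, as in [20]. Zero tests are replaced by resets. An increment takes a unit from $Z$, and a decrement returns one. Every simulated step also moves a unit from $Z$ to a counter $T$. When $\mathcal N$ halts, Sim transfers $T$ and the counters of $\mathcal N$ back to $Z$, leaving them at zero, and completes.

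Sim terminates, since every simulated step decreases the sum of $Z$ and the counters of $\mathcal N$. The total including $T$ never increases. If this total stays constant during a completed execution, then nothing was lost and every reset was applied to zero. In that case $\mathcal N$ really halts.

We force such an execution by repetition, an idea used for infinite runs in [13]. Put $m'=p(m)+1$, with $p$ from Lemma 4. The buffer machine does the following.

1. Run Forward$(m)$ with output $Z$.
2. Run Forward$(m')$ with output $R$, and keep its counter $Y$.
3. Starting with $X=0$, repeat at will: decrement $R$, increment $X$, and run Sim.
4. Run Backward$(m')$ on $X$, and accept.

This machine is terminating, and it can be constructed in time elementary in $m+m'+|\mathcal N|$.

On a positive instance, obtain $Z=B_m$ and $R=B_{m'}$, and run Sim exactly $B_{m'}$ times without losses. By Lemma 4(3), the machine can accept.

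Conversely, consider a legal accepting run. By Lemma 4(2), Sim was completed at least $F_\theta(m')$ times. By Lemma 4(1), the initial budget was at most $F_\theta(p(m))<F_\theta(m')$. The total cannot have decreased in every execution, so $\mathcal N$ halts. ∎

**Summary of the results.** The bounds match in all three classes.

**Theorem 1.** *Fix $n\ge1$ and $d\ge1$. For LC-game structures with $n$ hierarchically informed controllers, deciding the winner of a safety game and deciding the winner of a reachability game are both:*

1. *$\mathbf F_{\omega_n(\omega^\omega)}$-complete in general;*
2. *$\mathbf F_{\omega_n(\omega)}$-complete with one message and any number of channels;*
3. *$\mathbf F_{\omega_n(d)}$-complete with one message and $d$ channels.*

*Hardness holds for structures with trivial guards in which all writes precede all reads. In case 1 it holds with one channel, the message alphabet being part of the input. For safety, cases 2 and 3 also hold for reliable counters without zero tests, that is, for vector addition systems with states.*

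*Proof.* Membership follows from Propositions 2 and 3. Hardness follows from Propositions 4 and 5, since $\mathbf F_\theta$ is closed under complement. With one message and trivial guards, every sequence of transitions that is executable with losses is executable without them. So losses do not affect the winner of a safety game. ∎

## 5 Conclusion

For every fixed number of hierarchically informed controllers, we have located safety and reachability games over lossy channels and lossy counters in the fast-growing hierarchy. Each controller replaces the index $\alpha$ by $\omega^\alpha$. Bounding the number of alternations between writing and reading does not lower the complexity.

One parameter remains open. Our lower bound for channels uses a message alphabet that grows with the input. It does not determine the exact class for $n$ controllers and a fixed alphabet of at least two messages.
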